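# Black-Box Validation Can Lose the Convergence Rate of Full-Sample Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-label validation (Weill & Wang, 2026a) chooses among predictors under covariate shift at a cost of about $1/N$, where $N$ is the effective sample size, provided the predictors never saw the imputer's labels. We show that no black-box retraining scheme with a budget of $\exp(n^{o(1)})$ calls extends this guarantee to arbitrary procedures trained on all $n$ source samples, whatever the leading constant. Consider kernel GLMs with target eigenvalues at most $j^{-2\alpha}$, $\alpha>1/2$, and $N$ polynomial in $n$. Put $\Delta_N=N^{-(4\alpha+1)/(4\alpha+2)}$. For every such validator and every $\rho\in[1/N,\Delta_N]$, we construct two artificial procedures. The better one has expected excess risk at most $\rho$, while the validator's is at least $n^{-o(1)}\sqrt{\rho\Delta_N}$. For Gaussian noise of known variance and a known target covariate law, the threshold $\Delta_N$ is sharp up to $n^{o(1)}$ factors. In fixed-design Gaussian linear regression with a full-rank design, the threshold is the Frobenius norm of the least-squares imputer's covariance.

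## 1. Introduction

Validation is valuable because it asks nothing about how the candidates were built. Wang (2026) showed that this survives covariate shift under the square loss: an undersmoothed imputer, fitted on source data, can stand in for the missing target labels. Weill & Wang (2026a), hereafter WW, extend the analysis to generalized linear models (GLMs) and propose it as a validation layer for any adaptation method; see also Weill & Wang (2026b). For kernel GLMs with plentiful target covariates, their overhead is $1/N$ up to logarithms, far below the imputer's own error.

This guarantee compares the output with candidates trained on half of the source sample. Remark B.1 of WW suggests that cross-fitting recovers what the split gives up, and leaves the analysis open. Their Algorithm 2 cross-fits and then refits on all the data. One would therefore like an oracle inequality with the same overhead against *full-sample* candidates, perhaps with a larger leading constant.

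We show that no such inequality holds for arbitrary black-box candidates unless the number of retrainings is enormous. Even the rate of convergence can be lost. Take $\alpha=1$, $N$ polynomial in $n$, and polynomially many retrainings. One of two procedures can have risk $1/N$ while the validator has risk at least $N^{-11/12}$ up to logarithms. The validator may know both covariate laws, retrain adaptively on synthetic data, and output any function. Some polynomial loss occurs at every rate between $1/N$ and $\Delta_N$ that is polynomially faster than $\Delta_N$. This threshold is the geometric mean of the estimation rate $N^{-2\alpha/(2\alpha+1)}$ and WW's overhead. For Gaussian noise of known variance and a known target law, we give a pseudo-label validator that preserves every slower rate.

Affine estimators can be aggregated without splitting (Leung & Barron, 2006; Bellec, 2018; Peng, 2026). Bellec & Zhang (2021) analyze one particular rule, Stein's unbiased risk estimate, for Lipschitz estimators. The closest impossibility result we know is that of Luo & Barber (2024), whose black-box model, taken from Kim & Barber (2023), we adopt. They show that evaluating and comparing algorithms is hard in a distribution-free setting on an infinite sample space. Here the model is known and well specified, accurate pseudo-labels exist, and the sample space may be finite.

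Our lower bound uses the Bhattacharyya bound of random coding (Gallager, 1968) and a re-rooting argument in the style of the mass transport principle (Aldous & Lyons, 2007). It also uses the difficulty of finding deep vertices in a tree, a problem studied by Aldous & Vazirani (1994). Our upper bound adapts two known devices to the target geometry: Gaussian data splitting (Rasines & Young, 2023; Oliveira et al., 2024) and sample amplification (Axelrod et al., 2020; 2022).

## 2. Setup

### 2.1. Generalized linear models under covariate shift

The source sample is $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$. Given $x$, the response has density $\exp(yf^*(x)-a(f^*(x)))$ with respect to a fixed measure, where $a:\mathbb R\to\mathbb R$ has $a''>0$. This covers unit-variance Gaussian, logistic and Poisson regression. The source and target covariate laws are $\mathcal P$ and $\mathcal Q$. The target excess risk is
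$$\mathcal R(f)=\mathbb E_{\mathcal Q}\big[a(f)-a(f^*)-a'(f^*)(f-f^*)\big].$$
Throughout, $\mathcal Q$ is known. Taking it to be the empirical law of the unlabeled target points gives the in-sample risk of WW's Section 4.

### 2.2. Validation against full-sample candidates

A *procedure* maps datasets to predictors. Given procedures $A_1,\dots,A_m$, the benchmark is
$$\rho^*=\min_{j\in[m]}\mathbb E\,\mathcal R(A_j(\mathcal D)).$$
A *$T$-call validator* receives $\mathcal D$ and makes at most $T$ calls. In each call it runs one procedure on any dataset, chosen using everything seen so far. It then outputs any predictor $\hat f$. It may be randomized and computationally unbounded, but it cannot inspect the procedures in any other way.

Both of WW's algorithms have this form. So do leave-one-out validation, the bootstrap, and ensembles of refitted models. We write $\Lambda=\log(nT)$.

## 3. Generic lower bound

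We first treat the estimation of $d$ weakly observed signs under the Hamming distance $\mathrm{Ham}$.

**Assumption 3.1.** *The sample has law $P_\theta$, $\theta\in\{\pm1\}^d$, and the law of its covariates is free of $\theta$. A statistic $\ell\in\mathbb R^d$, defined on every dataset, satisfies $dP_{\theta'}/dP_\theta=\exp\langle\theta'-\theta,\ell\rangle$. There is $\gamma\in[\log^{-3}n,\,1/2]$ such that the following hold conditionally on the covariates, for a set of covariates of probability at least $1-n^{-5}$.*

1. *The $\ell_i$ are independent, and the law of $\ell_i$ depends on $\theta$ only through $\theta_i$.*
2. *$P_\theta(|\ell_i|>1)\le n^{-6}$ and $|\mathbb E_\theta e^{-\theta_i\ell_i}-(1-\gamma)|\le d^{-1/2}$ for all $i$.*

**Theorem 3.1.** *There are universal constants $c,C>0$ such that the following holds for large $n$. Let Assumption 3.1 hold with $\Lambda^{16}\le d\le n$, and let $1/n\le b\le c/\log n$. For every $T$-call validator with output $\hat\theta\in\{\pm1\}^d$, there are a parameter $\theta$ and two deterministic procedures with values in $\{\pm1\}^d$ such that one of them, $A_*$, satisfies*
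$$P_\theta(A_*(\mathcal D)\ne\theta)\le Cb^2\log^2n,\qquad \mathbb E_\theta\,\mathrm{Ham}(A_*(\mathcal D),\theta)\le Cb^2\sqrt d\,\log^3n,$$
*whereas*
$$P_\theta\big(\mathrm{Ham}(\hat\theta,\theta)\ge c\sqrt d/\Lambda^2\big)\ge cb/\Lambda^2 .$$

Appendix A contains the proof. The gap between $b^2$ and $b$ is what defeats every leading constant.

The construction places parameters on a bipartite graph rooted at the truth. Each procedure maximizes the likelihood over one color class. With probability about $b$, some neighbor of the root explains the data as well as the root does. The procedure of the root's color ignores neighbors, and errs only with probability about $b^2$. The validator, however, must decide which end of the edge is the root. We prune the graph to keep it decodable, using random dead ends that hide the root from $T$ calls.

## 4. Generic upper bound under the square loss

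Fix the covariates and let $y\sim N(\mu,I_n)$ with $\mu_i=f^*(x_i)$, so that $\mathcal R(f)=\|f-f^*\|_{\mathcal Q}^2/2$. Let $W:\mathbb R^n\to L^2(\mathcal Q)$ be a linear imputer with bias $B=W\mu-f^*$. Let $\Pi$ be an $n\times n$ pilot smoother, and let $V>0$ be a known number with
$$V\ge\|W^*W\Pi\|_F+\|W^*W(I-\Pi)\mu\|+\|W\|^2 .$$
For $\epsilon\in(0,1]$ and a large universal constant $C_0$, put
$$\tilde\sigma^2=C_0V\log n/\epsilon,\qquad G=W^*W/\tilde\sigma^2,\qquad\Gamma=(I-G)^{1/2}.$$
The polar decomposition gives $W=\tilde\sigma UG^{1/2}$ with $\|U\|\le1$. The validator has three steps.

1. **Split.** Draw $z\sim N(0,I_n)$. Set $y^{\rm tr}=\Gamma y+G^{1/2}z$ and $y^{\rm val}=G^{1/2}y-\Gamma z$.
2. **Refill and train.** Set $y'=y^{\rm tr}+(I-\Gamma)\Pi\Gamma^{-1}y^{\rm tr}$. Let $f_j$ be the output of $A_j$ on the labels $y'$, and let $f_0=Wy'$.
3. **Select.** Form pseudo-labels $\tilde f=\tilde\sigma Uy^{\rm val}$. Output the $f_j$, $0\le j\le m$, closest to $\tilde f$ in $L^2(\mathcal Q)$.

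**Theorem 4.1.** *For $n\ge2$ and arbitrary procedures, this $m$-call validator satisfies*
$$\mathbb E\,\mathcal R(\hat f)\le(1+\epsilon)\rho^*+\frac C\epsilon\|B\|_{\mathcal Q}^2+\frac{C}{\epsilon^2}V\log n\,\log(m+1).$$

The proof is in Appendix B. The split withholds information only in directions that matter on the target, and withholds so little that $y'$ has nearly the law of a real sample.

## 5. Examples of application

### 5.1. Kernel GLMs

Let the source covariates be i.i.d. Let $\Sigma$ and $\Sigma_0$ be the source and target second-moment operators of a kernel $K$ with RKHS $\mathcal F$, and let $\mu_{0j}$ be the eigenvalues of $\Sigma_0$. For $\alpha>1/2$ and $1\le N\le n$, let $\mathcal C(\alpha,N)$ be the class of problems with
$$\sup_xK(x,x)\le1,\qquad\|f^*\|_{\mathcal F}\le1,\qquad\mu_{0j}\le j^{-2\alpha},\qquad N\Sigma_0\preceq n\Sigma .$$
The last condition makes WW's effective sample size at least $N$. Recall that $\Delta_N=N^{-(4\alpha+1)/(4\alpha+2)}$.

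**Theorem 5.1** (Rate threshold). *Fix the GLM and $\alpha>1/2$, and let $n$ be large.*

*(a) Suppose $N^{1/(2\alpha+1)}\ge2\Lambda^{16}$ and $\rho\in[1/N,\Delta_N]$. For every $T$-call validator, even one that knows $K,\mathcal P,\mathcal Q$, there are a problem in $\mathcal C(\alpha,N)$ and two procedures with*
$$\rho^*\le\rho,\qquad \mathbb E\,\mathcal R(\hat f)\ge\Lambda^{-8}\sqrt{\rho\,\Delta_N}.$$
*One procedure returns $f^*$ exactly with probability at least $1-\rho/\Delta_N$.*

*(b) For unit-variance Gaussian noise and $\epsilon\in(0,1]$, there is an $m$-call validator, knowing $K,\mathcal Q,\alpha,N$, such that on all of $\mathcal C(\alpha,N)$ and for all procedures,*
$$\mathbb E\,\mathcal R(\hat f)\le(1+\epsilon)\rho^*+C_\alpha\epsilon^{-2}\Delta_N\log^2n\,\log(m+1).$$

*Remark 5.1* (Leading constants). In the setting of (a), suppose a validator guarantees $\mathbb E\mathcal R(\hat f)\le\zeta\rho^*+\Delta$ with $\zeta\ge1$. Taking $\rho=\Delta_N/(4\zeta^2\Lambda^{16})$ shows that
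$$\Delta\ge\Delta_N/(4\zeta\Lambda^{16}),$$
provided this $\rho$ is at least $1/N$. When $N$ and $T$ are polynomial in $n$, a polylogarithmic factor like the one in WW's Theorem B.1 therefore cannot restore the overhead $1/N$.

*Remark 5.2* (The hard problem). It has $d\mathcal Q/d\mathcal P\le n/N$ and eigenfunctions bounded by $\sqrt{n/N}$. For $\alpha\ge1$ and bounded $n/N$ it meets WW's kernel assumptions with fixed constants. The obstruction is already present without shift, and the shift sets its scale.

### 5.2. Linear regression with arbitrary designs

Let $y\sim N(X\beta,I_n)$, with $X$ fixed and of full column rank. Let $\Sigma_0\neq0$ be the target second-moment matrix, and put
$$S=(X^\top X)^{-1/2}\Sigma_0(X^\top X)^{-1/2}.$$
Its nonzero eigenvalues are those of the least-squares imputer's covariance in $L^2(\mathcal Q)$.

**Theorem 5.2.** *Let $n$ be large, and fix any such $X$ and $\Sigma_0$.*

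*(a) For every $T$-call validator and every $\rho\in[\|S\|,\|S\|_F]$, there are a vector $\beta$ and two procedures with $\rho^*\le\rho$ and $\mathbb E\mathcal R(\hat f)\ge\Lambda^{-9}\sqrt{\rho\|S\|_F}$.*

*(b) For $\epsilon\in(0,1]$, an $m$-call validator achieves $\mathbb E\mathcal R(\hat f)\le(1+\epsilon)\rho^*+C\epsilon^{-2}\|S\|_F\log n\log(m+1)$ for all $\beta$ and all procedures.*

This adds a third case to the comparison in WW's Section 4. Predicting with the imputer costs the trace of $S$. Validating independent candidates costs its operator norm. Validating full-sample black boxes with polynomially many calls costs its Frobenius norm, up to logarithms. With $p$ equal eigenvalues, the variance discount falls from $p$ to $\sqrt p$.

Both theorems of this section are proved in Appendix C.

## 6. Conclusion

The independence between candidates and imputer cannot be removed from a black-box oracle inequality with overhead $1/N$ at any feasible retraining budget. Our hard procedures are artificial and computationally inefficient, so they do not rule out a cross-fitted theorem for ridge candidates. They show that such a theorem must use the structure of those candidates.

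We have not proved a matching upper bound for non-Gaussian GLMs. We also do not know whether $\sqrt{\rho\Delta_N}$ is attainable below the threshold, or whether the polynomial loss persists for validators that can read the procedures' code.

# Appendices

**Notations.** Constants $c,C$ may change between lines. They are universal, except in Appendix C.1, where they may depend on $a$ and $\alpha$. We use two standard facts.

- (Berry–Esseen.) Let $Y$ be a sum of independent variables, each within 1 of its mean, with $\mathrm{Var}\,Y=\sigma^2$. Its distribution function is within $C/\sigma$ of the matching Gaussian one. In particular, $\mathbb P(|Y|\le u)\le C(u+1)/\sigma$.
- (Chernoff.) A sum $Y$ of independent indicators satisfies $\mathbb P(Y\ge u)\le2^{-u}$ for $u\ge6\mathbb EY$.

## A. Proof of Theorem 3.1

### A.1. The construction

Set
$$r=\lceil30\Lambda\rceil,\quad H=r^2,\quad H'=2H+2,\quad w=\sqrt d/H',\quad h=w/d,$$
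$$L=\gamma w,\quad J=\lfloor\sqrt L\rfloor,\quad M=\lceil be^L\rceil,\quad s=5\log n,\quad t=\sqrt d\log n .$$
Since $d\ge\Lambda^{16}$, we have $L\ge c\Lambda^3$ and $be^L\le M\le2be^L\le e^L$. For $1\le k\le JH'$,
$$ht\le1,\qquad h^2d\le 1,\qquad kh\le d^{-1/4},\qquad (kh)^2hd\le1. \tag{A.1}$$
Let $p_k=(1-e^{-2kh})/2\le kh$.

Take the Cartesian product of $J$ infinite $M$-regular trees, with root $o$. Write $\mathbb B(v,R)$ for the product of the tree balls of radius $R$ around the components of $v$. A *configuration* $\omega$ consists of the following independent objects:

- a uniform $\theta_o\in\{\pm1\}^d$;
- a uniform choice between the two proper colorings of the graph by $\{1,2\}$;
- for each tree edge $e$, a set $F_e\subseteq[d]$ containing each coordinate independently with probability $p_1$;
- for each tree edge $e$, a *lifetime* $\nu_e$, uniform on $[H]$.

Crossing $e$ reverses the signs in $F_e$, which defines $\theta_v$ at every vertex. Let $F(v)$ be the set where $\theta_v$ and $\theta_o$ differ. If $v$ is at graph distance $k$ from $o$, then $F(v)$ contains each coordinate independently with probability $p_k$.

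A tree vertex is *alive* if, for every $l$, the $l$-th edge from the end of its path from the root has lifetime at least $l$. Its depth is then at most $H$, and its ancestors are alive. A product vertex is alive if all its components are.

On a dataset $D$, the *score* of $v$ is $\langle\theta_v,\ell(D)\rangle$. Call $v$ *prominent* if at most $n^4$ vertices of $\mathbb B(v,H')$ score at least as much as $v$. Prominence involves neither the root nor the lifetimes. For every $D$,
$$\mathbb B(o,H+1)\text{ contains at most }n^4\text{ prominent vertices}, \tag{A.2}$$
because all of them lie in the $H'$-ball of the one with the lowest score.

The procedures $A_1$ and $A_2$ return $\theta_v$ for the highest-scoring prominent alive vertex of color 1 and 2, respectively. Equal scores are resolved by the lexicographic order of $\theta_v$. If there is no such vertex, they return the all-ones vector. Let $A_*$ be the procedure of the root's color.

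Draw $\omega$, and then $\mathcal D\sim P_{\theta_o}$. Put $\xi_i=-\theta_{o,i}\ell_i(\mathcal D)$ and $g(v)=\sum_{i\in F(v)}\xi_i$. Then $dP_{\theta_v}/dP_{\theta_o}=e^{2g(v)}$.

### A.2. Useful lemmas

Call a vector $\xi$ *$u$-regular* if $\|\xi\|_\infty\le1$ and
$$\Big|\sum_ie^{\xi_i}-(1-\gamma)d\Big|\le u,\qquad\Big|\sum_ie^{2\xi_i}-d\Big|\le u,\qquad\Big|\sum_i\xi_ie^{\xi_i}\Big|\le u .$$
We have $x^2/4\le1-e^x+xe^x\le x^2$ on $[-1,1]$, and $\gamma d\ge8t$. So a $2t$-regular vector satisfies
$$\gamma d/2\le\|\xi\|_2^2\le6\gamma d. \tag{A.3}$$

**Lemma A.1.** *The vector $\xi$ is $t$-regular with probability at least $1-n^{-4}$.*

*Proof.* Condition on covariates in the set of Assumption 3.1. The $\xi_i$ are independent. Reversing the uniform sign $\theta_{o,i}$ gives $\mathbb E\varphi(\xi_i)=\mathbb E[e^{2\xi_i}\varphi(-\xi_i)]$ for bounded $\varphi$. Hence $\mathbb Ee^{2\xi_i}=1$. With $E_i=\{|\xi_i|\le1\}$, we also get
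$$\mathbb E[e^{2\xi_i};E_i]=\mathbb P(E_i),\qquad\mathbb E[\xi_ie^{\xi_i};E_i]=0,\qquad\mathbb E[e^{\xi_i};E_i^c]\le n^{-3},$$
the last by Cauchy–Schwarz. The three sums, with each term truncated to $E_i$, thus have means within $\sqrt d+1$ of their targets. By Hoeffding's inequality, each deviates by $t/2$ with probability at most $2e^{-c\log^2n}$. Finally, $\mathbb P(\bigcup_iE_i^c)\le n^{-5}$. □

In the next two lemmas, $\xi$ is a fixed $2t$-regular vector and only the sets $F_e$ are random. For a vertex $v$, let $\widetilde{\mathbb P}$ be the law with density proportional to $e^{g(v)}$.

**Lemma A.2.** *If $v$ is at distance $k\le JH'$ from $o$, then $\log\mathbb Ee^{g(v)}=-kL+O(k)$. There is a universal $W_0$ such that, for $k=1$,*
$$\mathbb P(|g(v)|\le W_0)\le\frac{Ce^{-L}}{\sqrt L},\qquad\mathbb P\big(|g(v)|\le W_0,\ w/4\le|F(v)|\le2w\big)\ge\frac{ce^{-L}}{\sqrt L}.$$

*Proof.* Write $p=p_k$. Regularity gives $\sum_i(e^{\xi_i}-1)=-\gamma d+O(t)$ and $\sum_i(e^{\xi_i}-1)^2=2\gamma d+O(t)$. Therefore
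$$\log\mathbb Ee^{g(v)}=\sum_i\log\big(1+p(e^{\xi_i}-1)\big)=-\gamma d(p+p^2)+O(pt+p^3d).$$
Since $kh=p+p^2+O(p^3)$, the first claim follows from (A.1).

Let $k=1$. Under $\widetilde{\mathbb P}$, coordinates enter $F(v)$ independently with probabilities $he^{\xi_i}+O(h^2)$. By (A.1) and (A.3), $g(v)$ has mean $O(1)$ and variance of order $L$. For a large enough $W_0$, Berry–Esseen gives $\widetilde{\mathbb P}(|g(v)|\le W_0)\asymp L^{-1/2}$. The size $|F(v)|$ has mean $(1-\gamma)w+O(1)$, so it leaves $[w/4,2w]$ with probability at most $e^{-cw}$. On $\{|g(v)|\le W_0\}$ we have $d\mathbb P/d\widetilde{\mathbb P}\asymp e^{-L}$. □

Let $\mathbb B=\mathbb B(o,H')$. Tree $j$ is *active* in $v$ if $v_j\ne o_j$, and $\kappa(v)$ is the number of active trees. Let $v^j$ keep component $j$ of $v$ and reset all others to the root. Let $v^{-j}$ reset component $j$ only. Call $v$ *balanced* if, for every active $j$,
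$$g(v^j)\le s\quad\text{and}\quad g(v)-g(v^{-j})\ge-s.$$

**Lemma A.3.** *For every $\kappa\ge1$,*
$$\sum_{v\in\mathbb B:\ \kappa(v)=\kappa}\mathbb E[e^{g(v)};\ v\text{ balanced}]\le(Csb)^\kappa .$$
*For $\kappa=1$, the vertices at distance at least two from $o$ contribute at most $Csb^2$.*

*Proof.* Fix $v$ with $\kappa$ active trees, at distance $k\le\kappa H'$ from $o$. We first show that
$$\widetilde{\mathbb P}(v\text{ balanced})\le\kappa!\,(Cs/\sqrt L)^\kappa. \tag{A.4}$$
Define the *pattern* of coordinate $i$ as $I_i=\{j\text{ active}:i\in F(v^j)\}$. The patterns are independent under $\widetilde{\mathbb P}$, and the tilt changes each pattern probability by a factor in $[e^{-2},e^2]$. Put
$$Y_j=\sum_{i:\,I_i=\{j\}}\xi_i,\qquad O_j=\#\{i:j\in I_i,\ |I_i|\ge2\},\qquad \bar O=\frac1\kappa\sum_jO_j .$$
Both $g(v^j)$ and $g(v)-g(v^{-j})$ are within $O_j$ of $Y_j$. So balance implies $|Y_j|\le s+O_j$ for all active $j$.

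The number of nonempty patterns has mean at most $e^2khd\le e^2d^{3/4}$. By Chernoff, it exceeds $\gamma d/4$ with probability at most $2^{-\gamma d/4}\le L^{-\kappa/2}$.

Reveal all patterns of size at least two, which determines the $O_j$. Then reveal the sets $\{i:I_i=\{j\}\}$ one at a time. Suppose that at most $\gamma d/4$ coordinates have been revealed when the turn of $j$ comes. The other coordinates are conditionally independent, and each has pattern $\{j\}$ with conditional probability in $[ch,1/2]$. By (A.3), their squares $\xi_i^2$ sum to at least $\gamma d/4$. Thus $Y_j$ has conditional variance at least $cL$, and $|Y_j|\le s+O_j$ has conditional probability at most $C(s+O_j)/\sqrt L$. Multiplying these bounds and using the AM–GM inequality,
$$\widetilde{\mathbb P}(v\text{ balanced})\le L^{-\kappa/2}+(C/\sqrt L)^\kappa\,\widetilde{\mathbb E}(s+\bar O)^\kappa .$$

We have $\widetilde{\mathbb P}(|I_i|=l)\le e^2(kh)^l/l!$ and $e^{l/\kappa}-1\le e^l/\kappa$. Since $\kappa\bar O=\sum_i|I_i|\mathbf 1\{|I_i|\ge2\}$, independence gives
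$$\widetilde{\mathbb E}e^{\bar O}\le\exp\big(Cd(kh)^2/\kappa\big)\le e^{C\kappa}.$$
Also $(s+\bar O)^\kappa\le s^\kappa\kappa!\,e^{1+\bar O}$. This proves (A.4).

There are at most $J^\kappa/\kappa!$ choices of active trees. For given depths in them, summing to $k$, there are at most $M^k$ vertices. By Lemma A.2, their values of $\mathbb Ee^{g(v)}$ total at most $(Cb)^k$. Sum over the depths, and use (A.4) and $J\le\sqrt L$. For the last claim, start the sum at $k=2$. □

**Lemma A.4** (Dead ends). *Give the edges of a rooted tree independent lifetimes uniform on $[H]$, where $H=r^2$. A probe asks whether a child of a vertex already known to be alive is alive. An adaptive search with at most $Q$ probes finds an alive vertex of depth $H$ with probability at most $2Qe^{-r/6}$.*

*Proof.* Write $\nu_v$ for the lifetime of the edge above $v$. The *height* of a discovered alive non-root vertex $v$ is the largest number of vertices on a discovered alive downward path starting at $v$. It is at most $\nu_v$. Let $\mathcal S_l$ be the forest of vertices of height at least $l$, and let $X_l$ be its final number of leaves. Then $X_1\le Q$. We claim that
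$$\mathbb EX_{l+2r}\le0.7\,\mathbb EX_l\qquad\text{whenever }l+2r\le H. \tag{A.5}$$

Each probe adds at most one vertex to $\mathcal S_l$, and adds it as a leaf. Partition $\mathcal S_l$ into chains as it grows. A new vertex extends its parent's chain if the parent is currently a leaf of $\mathcal S_l$, and starts a new chain otherwise. In the end there are $X_l$ chains.

Reveal $\min(\nu_v,l)$ for every $v$ at the outset, and reveal $\nu_v$ when $v$ enters $\mathcal S_l$. This information determines the outcome of each probe, since a probe can test $\nu_v\ge l'$ with $l'>l$ only if $v$ is already in $\mathcal S_l$. So on entry, $\nu_v$ is conditionally uniform on $\{l,\dots,H\}$. It is less than $l+r$ with probability at least $1/r$.

Call a chain *lucky* if it has at least $r$ vertices and its first $r$ all have lifetimes at least $l+r$. Given the past at its birth, a chain is lucky with probability at most $(1-1/r)^r\le1/e$. The number $Z$ of lucky chains therefore satisfies $\mathbb EZ\le\mathbb EX_l/e$.

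The subtrees of distinct leaves $v$ of $\mathcal S_{l+2r}$ are disjoint, and each contains a leaf of $\mathcal S_l$. Suppose one of them contains exactly one. Then the part of $\mathcal S_l$ from $v$ downward is a path within a single chain. This path follows a longest discovered path from $v$ for at least $2r$ steps. The first $r$ vertices of the chain lie above $v$ or within $r-1$ steps below it, so their heights are at least $l+r$. The chain is therefore lucky. It follows that $X_{l+2r}\le(X_l+Z)/2$, which proves (A.5).

We can apply (A.5) at least $r/2-1$ times, starting from $l=1$. Finding depth $H$ forces $X_l\ge1$ for all $l\le H$. Its probability is thus at most $0.7^{r/2-1}Q\le2Qe^{-r/6}$. □

### A.3. The good procedure

Condition on a $t$-regular $\xi$. By Lemma A.2 and Markov's inequality, the probability that some $v\in\mathbb B$ with $\kappa(v)=1$ has $g(v)>s$ is at most $CJbe^{-s}\le n^{-4}$. Outside this event, any maximizer of $g+\kappa$ over $\mathbb B$ is balanced.

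By Lemma A.3 and $b\le c/\log n$, a balanced vertex with $g+\kappa>s$ exists with probability at most $e^{-s}\sum_{\kappa\ge1}(eCsb)^\kappa\le n^{-4}$. So the event
$$\mathcal E=\{g(v)+\kappa(v)\le s\text{ for all }v\in\mathbb B\}$$
has probability at least $1-2n^{-4}$.

Call $v\in\mathbb B\setminus\{o\}$ a *rival* if $g(v)\ge0$. On $\mathcal E$, every rival is balanced and has $\kappa(v)\le s$. Lemma A.3 now has two consequences.

- The expected number of rivals on $\mathcal E$ is at most 1. So the probability that $\mathcal E$ holds and $o$ is not prominent is at most $n^{-4}$.
- A rival of the root's color is at distance at least two from $o$. So the probability that $\mathcal E$ holds and such a rival exists is at most $Cs^2b^2$.

There are at most $2JM^{H'}\le2Je^{\sqrt d/2}$ vertices $v\in\mathbb B$ with $\kappa(v)=1$, and each has $\mathbb E|F(v)|\le\sqrt d$. By Chernoff, they all have $|F(v)|\le6\sqrt d$, except with probability $n^{-4}$. When this holds together with $\mathcal E$, every rival has $|F(v)|\le6s\sqrt d$.

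If $o$ is prominent, $A_*(\mathcal D)$ is either $\theta_o$ or the parameter of a rival of the same color. Using Lemma A.1, $d\le n$ and $b\ge1/n$, we conclude that
$$\mathbb P(A_*(\mathcal D)\neq\theta_o)\le Cs^2b^2,\qquad\mathbb E\,\mathrm{Ham}(A_*(\mathcal D),\theta_o)\le Cs^3b^2\sqrt d. \tag{A.6}$$

### A.4. The validator

Let $v,v'$ be product vertices that differ by crossing a tree edge $e$. They form a *tie* if

- $\nu_e=H$ and $w/4\le|F_e|\le2w$;
- $|g(v)-g(v')|\le W_0$;
- both $(-\theta_{v,i}\ell_i(\mathcal D))_i$ and $(-\theta_{v',i}\ell_i(\mathcal D))_i$ are $2t$-regular.

Fix one of the $JM$ neighbors $u$ of $o$, reached by an edge $e$ of tree $j$. Let $\mathcal T_u$ be the event that $o$ and $u$ form a tie. Let $\mathcal U_u\subseteq\mathcal T_u$ be the event that, in addition, neither belongs to another tie. The events $\mathcal U_u$ are disjoint.

Reversing at most $2w$ signs of a $t$-regular vector leaves it $2t$-regular. Lemmas A.1 and A.2 therefore give
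$$\mathbb P(\mathcal T_u)\ge\frac{ce^{-L}}{H\sqrt L}.$$
Applying Lemma A.2 at $o$ and at $u$ gives $\mathbb P(\mathcal U_u^c\mid\mathcal T_u)\le 2JM\cdot Ce^{-L}/\sqrt L\le1/4$.

**The root is hidden.** Run the validator a second time, with the same data and internal randomness, but with aliveness defined from the root $u$. We claim that, given $\mathcal T_u$, the two runs differ with probability at most $1/4$.

Condition on everything except the lifetimes of the edges of tree $j$ other than $e$. This determines $\mathcal T_u$. Contract $e$ to obtain a rooted tree. Since $\nu_e=H$, the two notions of aliveness can differ only at vertices that are alive at depth exactly $H$ in the contracted tree.

Every vertex that is alive for either root lies in $\mathbb B(o,H+1)$. By (A.2), a call can be answered for both roots by probing the paths to at most $n^4$ vertices of the contracted tree, with at most $H$ probes each. The answers agree unless an alive vertex of depth $H$ is found. Lemma A.4 bounds the probability of this by $2Tn^4He^{-r/6}\le1/4$, which proves the claim.

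**The two roots are comparably likely.** Let $\mathrm{Err}_o$ be the event that the first run ends at Hamming distance at least $w/8$ from $\theta_o$. Define $\mathrm{Err}_u$ in the same way from the second run and $\theta_u$. If $\mathcal U_u$ holds and the runs agree, one of these events occurs, because $|F_e|\ge w/4$. Thus
$$\mathbb P(\mathrm{Err}_o\cap\mathcal U_u)+\mathbb P(\mathrm{Err}_u\cap\mathcal U_u)\ge\mathbb P(\mathcal T_u)/2 .$$

Take an automorphism of tree $j$ that exchanges the ends of $e$. It preserves the law of $\omega$. With the data held fixed, it preserves $\mathcal U_u$ and turns $\mathrm{Err}_o$ into $\mathrm{Err}_u$. Changing the law of the data from $P_{\theta_u}$ back to $P_{\theta_o}$ gives
$$\mathbb P(\mathrm{Err}_o\cap\mathcal U_u)=\mathbb E\big[e^{2g(u)};\ \mathrm{Err}_u\cap\mathcal U_u\big]\ge e^{-2W_0}\,\mathbb P(\mathrm{Err}_u\cap\mathcal U_u).$$
Hence $\mathbb P(\mathrm{Err}_o\cap\mathcal U_u)\ge c\,\mathbb P(\mathcal T_u)$. Summing over $u$, and writing $\mathcal T=\bigcup_u\mathcal T_u$,
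$$\mathbb P(\mathrm{Err}_o\cap\mathcal T)\ge cb/H. \tag{A.7}$$

### A.5. Putting things together

It remains to fix a single configuration. Let $q(\omega)=\mathbb P(\mathrm{Err}_o\cap\mathcal T\mid\omega)$. Draw a second sample $\mathcal D'$, independent of $\mathcal D$ given $\omega$, with tie events $\mathcal T'_u$. Then
$$\mathbb Eq^2\le\sum_{u,u'}\mathbb P(\mathcal T_u\cap\mathcal T'_{u'}).$$
For $u\neq u'$, the two events are independent given $(\theta_o,\mathcal D,\mathcal D')$. By Lemma A.2, these terms total at most $C(b/H)^2$. For $u=u'$, Assumption 3.1 and Markov's inequality give
$$\mathbb P(\mathcal T_u'\mid\mathcal T_u)\le n^{-5}+e^{W_0}(1-\gamma/2)^{w/4}\le b/H .$$
As $\sum_u\mathbb P(\mathcal T_u)\le Cb/H$, we obtain $\mathbb Eq^2\le C(b/H)^2$.

By (A.7) and the Paley–Zygmund inequality, $q(\omega)\ge cb/H$ on a set of configurations of probability at least $c$. By Markov's inequality, some configuration in this set also satisfies both bounds of (A.6) conditionally on $\omega$, with larger constants. Since $H\asymp\Lambda^2$ and $w\asymp\sqrt d/\Lambda^2$, this configuration proves the theorem. □

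## B. Proof of Theorem 4.1

The matrices $\Gamma$ and $G^{1/2}$ commute and their squares sum to $I$. So $y^{\rm tr}\sim N(\Gamma\mu,I)$ and $y^{\rm val}\sim N(G^{1/2}\mu,I)$ are independent. In particular,
$$\tilde f=f^*+B+\tilde\sigma Uz_1,$$
where $z_1$ is standard Gaussian and independent of $f_0,\dots,f_m$.

**Selection.** Let $\eta$ be the largest absolute inner product between $\tilde f-f^*$ and a normalized nonzero difference $f_j-f_{j'}$. The Gaussian maximal inequality gives $\mathbb E\eta^2\le C(\|B\|^2+\tilde\sigma^2\log(m+1))$. For each $j$, the selection rule implies
$$\|\hat f-f^*\|^2-\|f_j-f^*\|^2\le2\langle\hat f-f_j,\tilde f-f^*\rangle\le2\eta\big(\|\hat f-f^*\|+\|f_j-f^*\|\big).$$
Thus $\|\hat f-f^*\|\le\|f_j-f^*\|+2\eta$, and
$$\mathbb E\mathcal R(\hat f)\le(1+\epsilon/3)\,\mathbb E\min_{0\le j\le m}\mathcal R(f_j)+C\,\mathbb E\eta^2/\epsilon. \tag{B.1}$$

**Comparison with a real sample.** Put $E=(I-\Gamma)\Pi\Gamma^{-1}$ and $v=-(I-\Gamma)(I-\Pi)\mu$. Then $y'=\mu+v+(I+E)z_2$ with $z_2$ standard Gaussian. Since $(I-\Gamma)^2\preceq G^2$ and $\|\Gamma^{-1}\|\le2$,
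$$\|v\|+\|E\|_F\le\delta:=2\epsilon/(C_0\log n).$$
The log density ratio of the law of $y'$ to the law of $y$, evaluated at $y'$, is
$$\tfrac12\|v+(I+E)z_2\|^2-\tfrac12\|z_2\|^2-\log\det(I+E).$$
Its mean is $O(\delta^2)$, because $|\log\det(I+E)-\operatorname{Tr}E|\le\|E\|_F^2$. Its centered part is a quadratic polynomial in $z_2$ with standard deviation $O(\delta)$, and hence has sub-exponential norm $O(\delta)$. For large $C_0$, the density ratio is therefore at most $1+\epsilon/3$ on an event $\Omega$ of probability at least $1-n^{-2}$. Consequently,
$$\mathbb E[\mathcal R(f_j);\Omega]\le(1+\epsilon/3)\,\mathbb E\mathcal R(A_j(\mathcal D)),\qquad j\ge1 .$$

Outside $\Omega$ we use $\mathcal R(f_0)\le\|B\|^2+\|W\|^2\|y'-\mu\|^2$. Since $\mathbb E\|y'-\mu\|^4\le Cn^2$, Cauchy–Schwarz gives $\mathbb E[\mathcal R(f_0);\Omega^c]\le\|B\|^2+CV$. Substituting both bounds in (B.1) finishes the proof. □

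## C. Proofs of Section 5

### C.1. Proof of Theorem 5.1

**(a)** Let $d$ be the largest power of two not exceeding $N^{1/(2\alpha+1)}$. On $\{0,1,\dots,d\}$, take
$$K(i,i')=d^{1-2\alpha}\mathbf 1\{i=i'\ne0\},\qquad\mathcal Q=\mathrm{Unif}[d],\qquad\mathcal P=(1-N/n)\delta_0+(N/n)\mathcal Q .$$
Then $\Sigma_0=d^{-2\alpha}I_d$ and $n\Sigma=N\Sigma_0$. The Walsh functions form an eigenbasis, which gives Remark 5.2. Put $\bar n=N/d\ge d$ and $\tau=1/(\sqrt{\bar n}\log n)$. Define $f_\theta(i)=\tau\theta_i$ and $f_\theta(0)=0$. Since $\|f_\theta\|_{\mathcal F}^2=\tau^2d^{2\alpha}\le1$, these problems lie in $\mathcal C(\alpha,N)$.

We check Assumption 3.1 with
$$\ell_i=\sum_{l:\,x_l=i}\Big(\tau y_l-\frac{a(\tau)-a(-\tau)}2\Big).$$
The likelihood ratio identity and conditional independence are immediate. Let $n_i$ be the number of source points equal to $i$. With probability at least $1-n^{-5}$, we have $|n_i-\bar n|\le\sqrt{\bar n}\log n$ for all $i$. Condition on such covariates. Then
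$$\mathbb Ee^{-\theta_i\ell_i}=e^{-n_i\psi},\qquad\psi=\frac{a(\tau)+a(-\tau)}2-a(0)\asymp\tau^2 .$$
Set $\gamma=1-e^{-\bar n\psi}\asymp\log^{-2}n$. The difference $|e^{-n_i\psi}-(1-\gamma)|$ is at most $\psi\sqrt{\bar n}\log n\le d^{-1/2}$. For $|u|=7\log n$, Taylor's theorem gives $\log\mathbb Ee^{u\ell_i}\le Cn_i\tau^2(u^2+|u|)\le C$. Hence $\mathbb P(|\ell_i|>1)\le Cn^{-7}\le n^{-6}$.

Suppose $f^*=f_\theta$. By convexity, a wrong sign at a point $i$ costs at least as much as predicting 0 there. Since $\tau^2/d=1/(N\log^2n)$, every predictor $f$ and every $\theta'$ satisfy
$$\mathcal R(f)\ge\frac{c\,\mathrm{Ham}(\operatorname{sign}f,\theta)}{N\log^2n},\qquad\mathcal R(f_{\theta'})\le\frac{C\,\mathrm{Ham}(\theta',\theta)}{N\log^2n}.$$
Apply Theorem 3.1 to $\hat\theta=\operatorname{sign}\hat f$, identifying an output $\theta'$ with $f_{\theta'}$. Take $b=c_1\sqrt{\rho/\Delta_N}/\log n\ge1/n$, with $c_1$ small. Note that $\sqrt d/N\asymp\Delta_N$.

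The good procedure errs with probability at most $\rho/\Delta_N$ and has risk at most $Cb^2\Delta_N\log n\le\rho$. The validator's risk is at least $cb\Delta_N/(\Lambda^4\log^2n)\ge\Lambda^{-8}\sqrt{\rho\Delta_N}$.

**(b)** Let $X$ be the source design operator, and put $\Xi=X^*X$. We use Corollary D.1 of Wang (2026), restated in WW's Lemma H.3: if $K(x,x)\le1$ and $\tilde\lambda=C\log n$ for a suitable universal $C$, then $\Xi+\tilde\lambda I\succeq(n\Sigma+\tilde\lambda I)/2$ with probability at least $1-1/n$. On this event,
$$N\Sigma_0/2\preceq\Xi+\tilde\lambda I. \tag{C.1}$$
The validator checks (C.1) and outputs 0 if it fails. This costs at most $1/(2n)\le\Delta_N$ in expectation.

Otherwise it uses the ridge imputer and the ridge pilot
$$W=(\Xi+\tilde\lambda I)^{-1}X^*,\qquad\Pi=X(\Xi+\lambda I)^{-1}X^*,\qquad\lambda=\tilde\lambda+N^{1/(2\alpha+1)},$$
with $W$ viewed as a map into $L^2(\mathcal Q)$. By (C.1), $\|W\|^2\le2/N$ and $\|B\|_{\mathcal Q}^2\le2\tilde\lambda/N$. Also $\|(I-\Pi)\mu\|^2\le\lambda$, and
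$$\|W\Pi\|_F^2\le\operatorname{Tr}\big(\Sigma_0(\Xi+\lambda I)^{-1}\big)\le\sum_j\frac{\mu_{0j}}{N\mu_{0j}/2+N^{1/(2\alpha+1)}}\le\frac{C\lambda}N .$$
So we may take $V=C\sqrt\lambda/N\le C\Delta_N\sqrt{\log n}$. Apply Theorem 4.1 given the covariates, and then average over them. □

### C.2. Proof of Theorem 5.2

For (b), apply Theorem 4.1 with the least-squares imputer and $\Pi=I$. Then $B=0$, and we may take $V=2\|S\|_F$.

For (a), let $s_i$ be the eigenvalues of $S$. Let $\eta_i$ be the coordinates of $(X^\top X)^{1/2}\beta$ in its eigenbasis. Their least-squares estimates $\hat\eta_i\sim N(\eta_i,1)$ are independent and sufficient. Projecting a predictor onto the linear functions in $L^2(\mathcal Q)$ does not increase its risk. A linear predictor with coordinates $\eta'$ has risk $\frac12\sum_is_i(\eta_i'-\eta_i)^2$.

Eigenvalues below $\|S\|/(2\sqrt n)$ contribute at most a quarter of $\|S\|_F^2$. The others fall into $O(\log n)$ dyadic bands. So some band $I=\{i:\bar s/2<s_i\le\bar s\}$, with $\bar s\le\|S\|$ and $d=|I|$, satisfies
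$$c\|S\|_F/\sqrt{\log n}\le\bar s\sqrt d\le2\|S\|_F .$$

Suppose $d\ge\Lambda^{16}$. Take $\eta_i=\theta_i/\log n$ on $I$ and $\eta_i=0$ elsewhere. Put $\ell_i=\hat\eta_i/\log n$, extended by zero to datasets with other designs. Assumption 3.1 holds with $1-\gamma=\exp(-1/(2\log^2n))$. Each wrong sign costs at least $c\bar s/\log^2n$, and it costs at most $C\bar s/\log^2n$ for the procedures' outputs. Theorem 3.1 with $b=c_1\sqrt{\rho/\|S\|_F}/\log n\ge1/n$ gives $\rho^*\le\rho$ and
$$\mathbb E\mathcal R(\hat f)\ge c\Lambda^{-15/2}\sqrt{\rho\|S\|_F}.$$

Suppose instead that $d<\Lambda^{16}$, so that $\|S\|_F\le C\Lambda^{17/2}\|S\|$. Take the two constant procedures with $\eta=\pm1$ in the top eigendirection and zero elsewhere, and let either one be the truth. Then $\rho^*=0$. Any test between $N(1,1)$ and $N(-1,1)$ errs with probability at least $c$ under one of them. For that truth,
$$\mathbb E\mathcal R(\hat f)\ge c\|S\|\ge\Lambda^{-9}\|S\|_F\ge\Lambda^{-9}\sqrt{\rho\|S\|_F}.\qquad\square$$
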